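# Quartic variance functions of one-parameter natural exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract.** The natural exponential families with quadratic or cubic variance function have long been classified. We treat degree four. For a monic quartic $V$, we ask for which $\lambda>0$ the function $V/\lambda$ is a variance function on a given interval. Outside a known class, such $\lambda$ exist if and only if the zeros of $V$ satisfy one inequality $\Delta\ge0$. For continuous families the admissible $\lambda$ form a half-line. Its endpoint is determined by a hypergeometric equation and is elementary when $\Delta=0$. For lattice families with $\Delta>0$, they are determined by an explicit finite list of polynomial inequalities. Along a curve of lattice families with $\Delta=0$, they depend on whether a ratio formed from the zeros is rational. Hence the set of quartic variance functions is not semialgebraic.

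*Keywords:* natural exponential family, variance function, Jørgensen set.

*MSC:* 62E10, 60E07, 33C05.

## 1 Introduction

A natural exponential family (NEF) consists of the probability measures proportional to $e^{\theta x}\nu(dx)$. Here $\nu$ is a nondegenerate positive measure on $\mathbb R$, and $\theta$ ranges over the interior of the set where its Laplace transform is finite. The means fill an open interval $U$. The variance, regarded as a function of the mean $m\in U$, is the variance function (VF), and it determines the family. A statistical model with variance $V(m)/\lambda$ therefore has a NEF likelihood exactly when $\lambda$ belongs to the Jørgensen set
$$\Lambda=\{\lambda>0:(V/\lambda,U)\text{ is a VF}\}.$$

Morris (1982) found all quadratic VFs, and Letac and Mora (1990) found all cubic ones. In higher degree, Bar-Lev (1987) showed that $\Lambda=(0,\infty)$ when $U=(0,\infty)$, $V(0)=0$ and the coefficients of $V$ are nonnegative. These families are studied further by Bar-Lev, Letac and Ridder (2024) and Bar-Lev (2026).

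Bar-Lev, Bshouty and Enis (1992) obtained necessary conditions by continuing the mean function into the complex plane. Chen (2015) proved their conjecture that $m(m-u)^n(m-\bar u)^n$, with $u$ nonreal, is a VF on $(0,\infty)$ only if $\Re u\le0$. For these polynomials, as for cubics, $\Lambda$ is either empty or $(0,\infty)$.

In this paper we study $\Lambda$ for all quartics, where this dichotomy fails. For example,
$$m^2(m^2-2m+2)/\lambda\ \text{ is a VF on }(0,\infty)\iff\lambda\ge\frac{2\log2}{\pi}.$$
Our necessary condition follows the method of Bar-Lev, Bshouty and Enis and, as in Chen's note, rests on the sign of a residue. The main work concerns sufficiency. We express the candidate density through one hypergeometric integral and control the argument of that integral by a Sturm-type comparison.

## 2 Preliminaries and main result

We use the following known facts.

**Proposition 1.**

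(a) *The mean domain of a polynomial VF is a component of the set where the polynomial is positive* (Letac and Mora, 1990). *It is unbounded if the degree is at least three* (Bar-Lev and Bshouty, 1989).

(b) *If $U=(r,\infty)$, $V(r)=0$ and $V(r+m)$ has nonnegative coefficients, then $\Lambda=(0,\infty)$* (Bar-Lev, 1987).

(c) *In each time direction, a nonperiodic trajectory of a complex polynomial vector field of degree at least two either converges to a zero or reaches $\infty$ in finite time* (see Branner and Dias, 2010).

Let $V$ be a monic quartic. By (a), after a reflection we may take $U=\mathbb R$, or $U=(r,\infty)$ with $r$ the largest real zero. In the second case (b) applies if no zero has real part greater than $r$. A translation and a reflection bring every remaining case to the *standard form*
$$V(m)=(m^2+\delta)\big((m-\xi)^2+\eta^2\big),\qquad\eta>0,$$
of one of three types:

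- **R:** $0<\delta\le\eta^2$, $\xi\ge0$, $U=\mathbb R$;
- **H:** $\delta=0$, $\xi>0$, $U=(0,\infty)$;
- **L:** $\delta=-s^2$, $\xi>s>0$, $U=(s,\infty)$.

Types R and H lead to continuous laws and type L to lattice laws. Put $s=0$ in type H, and define
$$\Delta=\eta^2-\xi^2-\delta,\qquad L=\sqrt{\Delta^2+4\xi^2\eta^2},\qquad\lambda_0=\frac{2\log2}{\pi}\,\xi\eta .$$
Let $b=\eta^2+\delta-\xi^2/2=\frac12\min_{\mathbb R}V''$. Set $c=\sqrt3$ if $b\ge0$, and $c=\big((\xi+s)^2/\eta^2+\frac12\big)^{1/2}$ otherwise. We use $c$ only when $\Delta\ge0$, and then $b<0$ can occur only in type L.

Define
$$\theta(m)=-\int_m^\infty\frac{dz}{V(z)},\qquad\kappa(m)=-\int_m^\infty\frac{z\,dz}{V(z)}.$$
Then $\lambda\in\Lambda$ if and only if $e^{\lambda\kappa}$, as a function of $\theta$, is the Laplace transform of a positive measure. By the Pringsheim–Landau theorem it suffices to verify this on a subinterval. The set $\Lambda$ is closed under addition. By the continuity theorem, the relation $\lambda\in\Lambda$ survives limits of $(\lambda,V)$ within a type, provided the limiting $\lambda$ is positive.

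In type L put $h=V'(s)$. As in Letac and Mora (1990), for $\theta$ near $-\infty$ and a constant $C>0$,
$$e^{\lambda\kappa}=C^\lambda\sum_{n\ge0}p_n(\lambda)e^{(\lambda s+nh)\theta},\qquad p_0=1.$$
The $p_n$ are polynomials given by Lagrange inversion, and $\lambda\in\Lambda$ if and only if $p_n(\lambda)\ge0$ for all $n$.

**Theorem 1.** *Let $V$ be in standard form.*

(i) *If $\Delta<0$, then $\Lambda$ is empty.*

(ii) *If $\Delta\ge0$ and $V$ has type R or H, then $\Lambda=\{\lambda>0:\lambda\ge\lambda_*\}$, where*
$$0\le\lambda_*\le\max\{0,\lambda_0-\tfrac43\Delta\}.$$
*If $\Delta=0$, then $\lambda_*=\lambda_0$. For all $\xi>0$, $\lambda_*$ is given by (13) below.*

(iii) *If $\Delta\ge0$ and $V$ has type L, then $\Lambda$ contains every positive $\lambda\ge\pi^{-1}\xi\eta\log(1+c^2)-\Delta$. If $\Delta>0$, then $\lambda\in\Lambda$ if and only if*
$$p_n(\lambda)\ge0\quad\text{for all }n<\frac{\eta L^2\log(1+c^2)}{2\pi h\Delta}.$$

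(iv) *Let $V$ have type L, with $\Delta=0$ and $\xi\ge2s$. If $\xi/s$ is irrational, then $\Lambda=[\lambda_0,\infty)$. If $\xi/s$ is rational, then $\Lambda\supset[\lambda',\infty)$ for some $\lambda'<\lambda_0$.*

One case is not reduced to a threshold or a finite test. It is type L with $\Delta=0$, with $\xi/s$ rational or less than $2$, and with $\lambda$ below the bound in (iii). There the criterion remains the infinite list $p_n(\lambda)\ge0$.

## 3 Proof of necessity

Let $\mathbb H$ be the upper half-plane, $u=\xi+i\eta$ and, in type R, $v=i\sqrt\delta$. For a simple zero $w$ put $\tau_w=2\pi i/V'(w)$. We have $V'(u)=-4\xi\eta^2-2i\eta\Delta$. Hence, for $\xi>0$,
$$\Im\tau_u<0,\qquad\operatorname{sign}\Re\tau_u=-\operatorname{sign}\Delta,\qquad\Re\tau_v>0.\tag{1}$$
A simple zero $w$ attracts the flow $dz/dt=iV(z)$ exactly when $\Re\tau_w>0$. Since $1/V=O(z^{-4})$, contours for $d\theta=dz/V$ may pass through $\infty$.

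*Proof of Theorem 1(i).* Suppose $\lambda\in\Lambda$. The inverse $m(\theta)$ of $\theta(m)$ is a multiple of the logarithmic derivative of a Laplace transform, so it is meromorphic on $\theta(U)+i\mathbb R$. The equation $m'=V(m)$ excludes poles. Therefore no trajectory of $iV$ starting in $U$ reaches $\infty$ in finite time.

Let $\Delta<0$, which forces $\xi>0$. Follow backwards the trajectory of $iV$ that reaches $\infty$ in the direction $\arg z=\pi/2$.

It cannot come from $\infty$ within $\mathbb H$. Indeed, the integral of $d\theta$ along it would be nonzero and purely imaginary, contrary to (1) and the residue theorem.

Nor can it converge backwards to a zero within $\mathbb H$. The zeros $u$ and $v$ are attracting, simple real zeros are centres, and the repelling direction of a double zero at $0$ is $-i$.

So the trajectory leaves the real axis at some $m_0$ with $V(m_0)>0$ and reaches $\infty$ after a time $t>0$. If $m_0\notin U$, then $V$ has type H or L and $m_0<-s$. In that case
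$$\int_{-\infty}^{m_0}\frac{dz}{V}+it\in\{0,\tau_u\},$$
contrary to $\Im\tau_u<0$. Hence $m_0\in U$, a contradiction. ∎

## 4 A formula for the density

From now on $\Delta\ge0$ and $\xi>0$. The case $\xi=0$ will follow by a limit.

Let $z_A$ and $z_B$ solve $dz/d\theta=V(z)$ for $\theta>0$, with
$$z_A\sim e^{i\pi/3}(3\theta)^{-1/3},\qquad z_B\sim-(3\theta)^{-1/3}\qquad(\theta\downarrow0).$$
Denote these paths by $A$ and $B$, and put $\kappa_A=\int_0^\theta z_A$ and $\kappa_B=\int_0^\theta z_B$.

In types H and L, $z_B$ increases to $-s$. In type R it crosses $\mathbb R$ in time $T=\int_{\mathbb R}dm/V$, and we extend it periodically. Then $\kappa_B(\theta+T)=\kappa_B(\theta)+K$, where $K=\int_{\mathbb R}m\,dm/V$. Reflecting the integrand about $0$ and about $\xi$ shows that $0\le K\le\xi T$.

**Lemma 1.** *Write $z_A=X+iY$.*

(a) *The path $A$ stays in $\mathbb H$, avoids $[0,v]$ in type R, and converges to $u$.*

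(b) *On $A$ we have $Y^2>X^2+\delta$ wherever $X\ge0$.*

(c) *For all $\theta>0$, $\kappa_B\le\xi\theta$ and $\Re\kappa_A-\kappa_B\le c\,\Im\kappa_A$.*

*Proof.* (a) The real axis is invariant. On the segment $(0,v)$ we have $\Re V>0$, so a first contact $iy$ with it would be from the left. The region bounded by $(-\infty,0]$, $[0,iy]$ and $A$ would not contain $v$. The integral of $d\theta$ around it would have positive imaginary part, contrary to (1).

The path cannot return to $\infty$, since its duration would then be $0$ or $\pm\tau_u$. So it converges to a zero. The zeros $v$ and $s>0$ are repelling for $V$, and $u$ is attracting.

Suppose that $A$ converged to $-s$. The trajectory reaching $\infty$ in the direction $2\pi/3$ would be trapped between $A$ and $B$. Backwards it could not reach $\infty$, because only $A$, $\bar A$ and $B$ leave $\infty$. Nor could it tend backwards to $u$, or to $-s$, which attracts the nearby points between $A$ and $B$. This contradicts Proposition 1(c).

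(b) The inequality holds initially, and by (a) it holds when $X=0$. On the hyperbola $Y^2=X^2+\delta$ with $X,Y>0$,
$$\frac{d}{d\theta}(Y^2-X^2)=4XY^2\big(2(X-\xi)^2+\Delta\big).$$
This is positive except possibly at $u$.

(c) The first inequality is clear in types H and L. In type R it follows from $K\le\xi T$ and the convexity of $\kappa_B$ on $[0,T]$.

For the second, put $\ell=X-cY$ and $d=\ell-\xi/2$. Expanding $V(\ell+(c+i)Y)$ gives
$$\ell'=V(\ell)-(1+c^2)Y^2\big[6d^2+b+8cdY+(3c^2-1)Y^2\big].$$
The bracket is at least $b+(2c^2-6)d^2/(3c^2-1)$, which is nonnegative if $b\ge0$.

If $b<0$, put $J=(\xi+s)/\eta$ and $j=(\xi-s)/\eta$. Then $0<j<J$ and $Jj\le1$. Also $s<\xi<2s$ and $\eta^2<s^2+\xi^2/2$, so $J^2>8/3$ and $c^2>3$. At $|d|=s+\xi/2$ the lower bound is nonnegative exactly when
$$c^2\ge J^2+\frac{(1-Jj)^2}{3-j^2},$$
and our choice of $c$ ensures this. So the bracket is nonnegative for $\ell\le-s$.

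Thus $\ell'\le V(\ell)$ on the range of $z_B$. Since $\ell(0+)=-\infty$, integration gives $\ell\le z_B$. This holds for all $\theta$ in types H and L, and for $\theta<T$ in type R. A second integration proves the claim on these ranges.

In type R, $\kappa_B$ attains its global minimum inside $(0,T)$, and $\ell\le0$ by (b). So the inequality $\int_0^\theta\ell\le\kappa_B$ persists for all $\theta$. ∎

Call $x$ *admissible* if $x\in\mathbb R$ in type R, $x>0$ in type H, and $x=\lambda s+nh$ with $n\ge1$ in type L. In each case $x/\lambda\in U$. Put
$$\Phi=e^{\lambda\kappa-x\theta},\qquad p(\lambda,x)=\frac1\pi\Im\int_{\mathcal C}\Phi\,d\theta .$$
In type L, $\mathcal C$ is a small counterclockwise upper semicircle about $s$. By Cauchy's formula, $p$ is a positive multiple of $p_n(\lambda)$.

In types R and H, $\mathcal C$ is the forward trajectory of $iV$ from a point $m_0\in U$. It stays in $\mathbb H$ because $V\ge0$ on $\mathbb R$. It also avoids $A\cup\{\infty\}$. To see this, suppose it first met that set at time $t$, at the point of parameter $\theta_A\ge0$. The two arcs would divide $\mathbb H$ into two regions. The integral of $d\theta$ around the right region is $\int_{m_0}^\infty dz/V+\theta_A-it$, so by (1) we are in type R and that region contains $v$. The integral around the left region then has imaginary part $t>0$, contrary to (1).

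Consequently $\mathcal C$ converges to $v$ in type R and to $0$ in type H. In type R, $e^{\lambda\kappa}$ decays exponentially on vertical lines. In type H, $m(\theta)\sim-1/(|u|^2\theta)$ in a left half-plane, so there $e^{\lambda\kappa}$ tends to $0$ and its derivative is integrable on vertical lines. Fourier inversion, applied to the derivative in type H, identifies $p$ as the only possible density. In all types, therefore,
$$\lambda\in\Lambda\iff p(\lambda,x)\ge0\text{ for every admissible }x.\tag{2}$$

The exponent of $\Phi$ at $u$ is $(\lambda u-x)/V'(u)=\alpha-i\beta$, where
$$\alpha=\frac{2\xi(x-\lambda\xi)-\lambda\Delta}{2L^2},\qquad\beta=\frac{\Delta(x-\lambda\xi)+2\lambda\xi\eta^2}{2\eta L^2},\qquad\lambda=4\xi\eta\beta-2\Delta\alpha.\tag{3}$$
If $\alpha>0$, then $x>\lambda\xi$ and $\beta>0$. In this case define
$$Z=\int_{A-B}\Phi\,d\theta=\int_0^\infty e^{-x\theta}\big(e^{\lambda\kappa_A}-e^{\lambda\kappa_B}\big)d\theta .$$
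This is an Euler integral of Gauss hypergeometric type, confluent in type H. Put $M=e^{-2\pi i(\alpha-i\beta)}$. Put $\mu=e^{\lambda K-xT}<1$ in type R, and $\mu=0$ otherwise.

**Proposition 2.** *If $\alpha>0$, then*
$$\pi\,p(\lambda,x)=\Im\frac{(1-M)Z}{1-\mu M}.$$

*Proof.* Write $Z=Z_A-Z_B$, where $Z_B$ is real. Consider the path that starts at $+\infty$, follows $A$, turns clockwise about $u$, returns along $A$, and then follows $B$, for one period in type R. The integral of $\Phi\,d\theta$ along it is
$$(1-M)Z_A+M(1-\mu)Z_B=(1-M)Z+(1-\mu M)Z_B.$$

In type H, Cauchy's theorem and Jordan's lemma show that this differs from $\int_{\mathcal C}\Phi\,d\theta$ by a real number. The same holds in type L, because $\Phi$ is real on $(-s,s)$ and has a positive exponent at $-s$.

In type R the path is a loop about $v$ with multiplier $\mu M$. The form $\Phi\,d\theta$ has a primitive equal to $\Phi$ times a function holomorphic at $v$, and this primitive tends to $0$ along $\mathcal C$. So the loop integral is $1-\mu M$ times the integral from $+\infty$ to $v$. Dividing and taking imaginary parts completes the proof. ∎

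We show below that $\Im Z>0$. With $R=\Re Z/\Im Z$, it follows that $p$ has the sign of
$$\Xi=\sinh2\pi\beta+\frac{1+\mu}{1-\mu}\,(\cosh2\pi\beta-\cos2\pi\alpha)+R\sin2\pi\alpha.\tag{4}$$
In particular,
$$\Xi\ge e^{2\pi\beta}-\cos2\pi\alpha+R\sin2\pi\alpha.\tag{5}$$

## 5 A deformation with fixed exponents

To estimate $R$, we move the zeros of $V$ while keeping the exponents of $\Phi$ fixed. Define $t_0\in[0,\pi/2)$, $a$, $k$ and $H$ by
$$\sin t_0=\frac\Delta L,\qquad a=\frac{\xi^2+\eta^2+\delta}{L},\qquad k=\frac\lambda{2L},\qquad H=\frac{x-\lambda\xi}{2\eta L}.$$
Up to a change of scale, $V$ is recovered from $\xi=\cos t_0$, $\eta=a+\sin t_0$ and $\delta=a^2-1$. The three types correspond to $a>1$, $a=1$ and $\sin t_0<a<1$.

Substitute $z=\xi+\eta\cot\frac{t-t_0}2$. Then $\mathbb H$ corresponds to $\Im t<0$, and $u$ to $t=-i\infty$. With $\vartheta=2\eta L\theta$, $\gamma=2L(\kappa-\xi\theta)$ and $D=a+\sin t$, we have
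$$d\vartheta=-\frac{1-\cos(t-t_0)}D\,dt,\qquad d\gamma=-\frac{\sin(t-t_0)}D\,dt,\qquad\Phi=e^{k\gamma-H\vartheta},$$
$$d\log\Phi=\frac ND\,dt,\qquad N=H-\alpha\cos t-\beta\sin t .$$
Also $\alpha-i\beta=(H-ik)e^{-it_0}$. Put $\rho^2=\alpha^2+\beta^2=H^2+k^2$.

The zeros of $N$ are $t_0$ and the point $t_1\in(t_0,t_0+2\pi)$ corresponding to $z=x/\lambda$. They satisfy $N'(t_0)=-k$ and $N'(t_1)=k$. Write $D_j=D(t_j)$. By Lemma 1(a), we may replace $A$ in $Z$ by the vertical ray from $t_0$.

Fix $\alpha\ne0$ and $\beta$. Let $a$ and $H$ depend on $\varepsilon>0$ through
$$\frac{a-1}{a+1}=\delta_0\varepsilon^2,\qquad\frac{2(H+a\beta)}{a+1}=x_0\varepsilon,$$
where the constants $\delta_0,x_0$ are chosen so that $\varepsilon=1$ gives the original values. The quantities $k,t_0,t_1$ and the contours vary continuously with $\varepsilon$. A dot denotes $\varepsilon\,d/d\varepsilon$. Then
$$\dot a=a^2-1,\qquad\dot H=aH+\beta,\qquad\dot t_0=-\dot t_1=\dot H/k.\tag{6}$$
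In the variable $y=\varepsilon^{-1}\cot(t/2-\pi/4)$,
$$\Phi=\text{const}\cdot e^{f(y)}(1+\varepsilon^2y^2)^\alpha e^{2\beta\arctan\varepsilon y},\qquad f'(y)=\frac{-2\alpha y-x_0}{y^2+\delta_0}.\tag{7}$$
Thus all exponents are constant, and so are $M$ and $\mu$. Proposition 2 is a relation between contours, so it persists along the deformation.

By (7), a zero of $N$ never meets a real zero of $D$. Hence $D>0$ on $[t_0,t_1]$. If $k=0$, then $\dot H=HD_0$, so $|H|$ cannot rise to $\rho$ as $\varepsilon$ decreases. Therefore $k>0$ for all $0<\varepsilon\le1$. As $\varepsilon\to0$ we have $a\to1$, $H\to-\beta$ and $k\to|\alpha|$.

**Lemma 2.**

(a) *If $\alpha<0$, then $p>0$. If $0<\alpha<1$, then $p>0$ for small $\varepsilon$.*

(b) *Let $\alpha>0$. As long as $k>0$, the ratio $R$ increases with $\varepsilon$, and*
$$\Im\int_{A-B}\Phi\,d\vartheta\ \ge\ e^{-1/(24\alpha)}\,\Phi(t_1)\,\frac k{\rho^2}\sqrt{\frac{2\pi k}{D_1}}\ >0.\tag{8}$$

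*Proof.* Normalize $\Phi(t_1)=1$. Let $I[\varphi]$ denote either $-\int_{A-B}\Phi\varphi\,dt/D$ or $-\Im\int_{\mathcal C}\Phi\varphi\,dt/D$. An integral ending at $u$ is read as $(1-M)^{-1}$ times a loop integral, so exact forms contribute nothing. The forms $d\Phi$ and $d(\Phi N'')$ give
$$I[N]=0,\qquad I[NN''-DN']=0.$$
Differentiating at fixed $y$ gives $\dot I[\varphi]=I[(N'-k-a)\varphi+\varphi'\cos t]$.

Put $I_0=I[1]$ and $I_1=I[N']$. Using $N''=H-N$, $N'^2+N''^2=\rho^2$ and $N'\sin t+N''\cos t=\alpha$, we obtain a form of the hypergeometric equation:
$$\dot I_0=I_1-(k+a)I_0,\qquad\dot I_1=(k^2+\alpha)I_0-kI_1.\tag{9}$$
Set
$$\psi_+=I_1+kI_0=\frac{\rho^2}kI[1-\cos(t-t_0)],\qquad\psi_-=I_1-kI_0=-\frac{\rho^2}kI[1-\cos(t-t_1)].$$
Thus $\psi_+$ is a positive multiple of $Z$ or of $p$, according to the contour. With $\omega_j=\rho^2D_j/(2k^2)>0$, system (9) becomes
$$\dot\psi_+=\omega_0(\psi_--\psi_+),\qquad\dot\psi_-=\omega_1(\psi_+-\psi_-)-2k\psi_-.\tag{10}$$
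The off-diagonal coefficients are positive. So a real solution with both components positive keeps that property as $\varepsilon$ increases.

(a) We may move $\mathcal C$ to a fixed path in $|y|<1$. In type R this uses Lemma 1(a). In type H we let the path reach $0$ from the left, where $e^f$ decays exponentially. Put
$$E_0=\Im\int_{\mathcal C}\frac{e^f\,dy}{y^2+\delta_0},\qquad E_1=\Im\int_{\mathcal C}e^f\,dy.$$
These are the inversion integrals at $x_0$ for the quadratic VF $y^2+\delta_0$, with convolution powers $-2\alpha$ and $2-2\alpha$. The corresponding laws are hyperbolic secant, gamma or negative binomial; in the last case the integrals give the masses of index $n$ and $n-1$. Hence $E_0>0$ for $\alpha<0$, and $E_1>0$ for $\alpha<1$.

As $\varepsilon\to0$, one zero $t_j$ of $N$ tends, in the variable $y$, to $y_0=-x_0/(2\alpha)$. It is $t_0$ if $\alpha>0$ and $t_1$ if $\alpha<0$. After multiplication by positive factors, $I_0$ tends to $E_0$, and $I[1-\cos(t-t_j)]$ tends to
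$$\Im\int_{\mathcal C}\frac{e^f(y-y_0)^2}{y^2+\delta_0}\,dy=\frac{E_1}{2\alpha},$$
by an integration by parts.

For $0<\alpha<1$ this gives $\psi_+>0$ for small $\varepsilon$. For $\alpha<0$ it gives $\psi_->0$ and $\psi_+=\psi_-+2kI_0>0$ for small $\varepsilon$, and (10) carries both inequalities to $\varepsilon=1$.

(b) Use the contour $A-B$. Here $N(-\pi/2)=H+\beta$ stays positive, so $[t_0,t_1]\subset(-\pi/2,3\pi/2)$. Imaginary parts may therefore be computed on the vertical ray from $t_1$.

As $\varepsilon\to0$,
$$t_1\to\frac\pi2+2\arctan\frac\beta\alpha,\qquad D_1\to\frac{2\alpha^2}{\rho^2},\qquad\Phi\to e^{-\beta(t-t_1)}\Big(\frac{1+\sin t}{D_1}\Big)^{-\alpha}.$$
Shifting the ray to $\Re t=\pi/2$ gives a beta integral, and in the limit
$$\Im I_0=e^{\beta(t_1-\pi/2)}(2D_1)^\alpha\,\frac{|\Gamma(\alpha+1+i\beta)|^2}{\Gamma(2\alpha+2)}.$$
By (9), $\Im I_1=(1+\alpha)\Im I_0$ in the limit. So $P_\pm=\Im\psi_\pm$ have positive limits, and by (10) they remain positive.

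By Binet's formula, the remainder in Stirling's formula for $\log\Gamma(w)$ has nonnegative real part when $\Re w>0$, and it is at most $1/(12w)$ when $w>0$. Applying this to $\Gamma(\alpha+i\beta)$ and $\Gamma(2\alpha)$ gives
$$\lim_{\varepsilon\to0}P_+\sqrt{D_1/k}\ge\sqrt{2\pi}\,e^{-1/(24\alpha)}.$$
From (6), $\dot D_1/D_1=a-\alpha/k=\dot k/k+2\omega_0$. So $P_+\sqrt{D_1/k}$ has derivative $\omega_0P_-\sqrt{D_1/k}>0$, which proves (8).

Finally put $R_-=\Re\psi_-/P_-$. By (10),
$$\dot R=\omega_0\frac{P_-}{P_+}(R_--R),\qquad\dot R_-=\omega_1\frac{P_+}{P_-}(R-R_-).$$
Hence $R_--R$ has constant sign. As $\varepsilon\to0$, the integral of $\Phi/D$ over the real part of the contour near $-\pi/2$ tends to infinity, by Fatou's lemma. There $N'-k$ is close to $-2\alpha$. The other contributions stay bounded, once the periods of $B$ are summed geometrically in type R. Thus $R_-\to+\infty$, so $\dot R_-<0$ somewhere. This forces $R_->R$ throughout, and hence $\dot R>0$. ∎

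## 6 Proof of sufficiency

Increasing $\varepsilon$ until $k=0$ will bound $R$ from above, and decreasing it until $t_0=0$ will bound $R$ from below. We begin with the lower bound.

**Lemma 3.** *Suppose $t_0=0$, $\alpha\ge1$, and either $a\le1$ or $\beta\le\alpha/4$. Then $R\ge1-e^{2\pi\beta}$.*

*Proof.* Now $H=\alpha$, $k=\beta$ and $t_1=2\arctan(\beta/\alpha)$. Normalize $\Phi(0)=1$. We may compute $R$ from
$$Z_1=\int_{A-B}\Phi\,d\gamma=\frac\alpha\beta\int_{A-B}\Phi\,d\vartheta .$$
By Lemma 1(c), the path $-B$ contributes
$$\frac\alpha\beta\int_0^\infty e^{-\alpha\vartheta}(1-e^{\beta\gamma_B})\,d\vartheta\ge0.$$
We will replace $A$ by $[0,t_1]$ followed by the path $S$ of steepest descent of $\Phi$ from $t_1$ into $\Im t<0$.

*Location of $S$.* Write $t=\sigma-iq$. The direction of descent is $-D\bar N$. Up to a positive factor, its components satisfy
$$\begin{aligned}dq&=\sinh q\,[\alpha(\cosh q-\cos\sigma)+a(\alpha\sin\sigma-\beta\cos\sigma)],\\ d\sigma&=(\cosh q-1)[a\alpha+\beta(\cosh q-\cos t_1)]>0&&\text{on }\sigma=t_1,\\ d\sigma&=(\cosh q+1)[\beta(\cosh q-1)-a\alpha]&&\text{on }\sigma=\pi .\end{aligned}$$
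Since $S$ is a limit of descent paths starting on $\sigma=t_1$, it lies in $\sigma\ge t_1$. On $S$,
$$0=\arg\Phi=\beta q-\alpha\arg D+(\alpha+a\beta)\,\Im\int_0^t\frac{dt}D.$$
The last term is nonpositive, as one sees in the variable $y$. So $\beta q\ge\alpha\arg D$.

We claim that $q\ge q_1:=\pi\alpha/(4\beta)$ on $S$ whenever $\sigma\ge\pi$. When $S$ reaches $\sigma=\pi$ from the left,
$$\beta(\cosh q-1)\ge a\alpha,\qquad\beta q\ge\alpha\arctan(a^{-1}\sinh q).$$
If $\sinh q\ge a$, the second inequality gives $q\ge q_1$. Otherwise the first gives $\tanh(q/2)>\alpha/\beta$, and again $q\ge q_1$.

If $\beta\le\alpha/4$, then $\cosh q\ge1+4a$ at that point. From then on $q$ increases, and $S$ passes below all zeros of $D$.

If $a\le1$, then $q$ increases while $\pi\le\sigma\le3\pi/2$. For $\sigma\ge3\pi/2$ we have $\arg D\ge\pi$, so $q\ge4q_1$. Moreover $\arg D\to\infty$ as $\sigma\to\infty$.

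This proves the claim. In both cases $S$ meets no zero of $N$ or $D$ and $q\to\infty$, so the replacement of $A$ is legitimate.

*Contribution of $S$.* On $S$, $\Phi\,d\gamma$ is a positive multiple of $(\tan(t/2)-\beta/\alpha)^{-1}$. Its imaginary part is positive, and
$$-\frac{\Re\,d\gamma}{\Im\,d\gamma}=\frac{(\beta/\alpha)(\cos\sigma+\cosh q)-\sin\sigma}{\sinh q}.$$
This is at most $\beta/\alpha$ when $t_1\le\sigma\le\pi$. It is at most $(\beta/\alpha)(1+2/q_1)+1/q_1$ when $q\ge q_1$. So it never exceeds $2.3\beta+2.6\beta^2$.

*Contribution of $[0,t_1]$.* Here $e^{-\pi\beta}\le\Phi\le1$. The contribution is therefore at least $-\gamma_1$, where $\gamma_1=\int_0^{t_1}\sin t\,dt/D$. By (8) and $\sin t_1=2\alpha\beta/\rho^2$,
$$\frac{\gamma_1}{\Im Z_1}\le e^{1/24+\pi\beta}\,Q,\qquad Q=\frac{\gamma_1}{\sin t_1}\sqrt{\frac{2\beta D_1}\pi}.$$
If $\beta\le\alpha$, then $\gamma_1\le t_1\sin t_1/D_1$ and $D_1\ge\sin t_1$. Hence $Q\le t_1\rho/\sqrt{\pi\alpha}\le1.6\beta$.

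If $\beta>\alpha$, then $a\le1$. Now $\gamma_1\le\pi$, $D_1\le2$ and $\sin t_1\ge1/\beta$, so $Q\le3.6\beta^2$.

Altogether,
$$-R\le(4\beta+7\beta^2)e^{\pi\beta}\le(2\pi\beta+10\beta^3)e^{\pi\beta}\le2e^{\pi\beta}\sinh\pi\beta=e^{2\pi\beta}-1.\qquad∎$$

**Proposition 3.** *If $p(\lambda,x)<0$, then*
$$\alpha>0,\qquad\sin2\pi\alpha<0,\qquad e^{2\pi\beta}<\cos2\pi\alpha-c\sin2\pi\alpha.\tag{11}$$
*In types R and H we also have $R\le\sqrt3$ whenever $\alpha>0$.*

*Proof.* **Case 1: $\alpha\le1/2$.** For $\alpha<0$ use Lemma 2(a), and for $\alpha=0$ use continuity. For $0<\alpha\le1/2$, $\Xi$ is positive for small $\varepsilon$ and nondecreasing in $\varepsilon$, by Lemma 2 and (4). So $p\ge0$.

**Case 2: $\alpha>0$ and $\sin2\pi\alpha<0$.** Increase $\varepsilon$ until $k=0$ or $a=\sin t_0$. One of these occurs with $a$ and $\varepsilon$ finite, because $H>0$, $\dot H=aH+\beta$ and $H\le\rho$. Meanwhile $t_0$ increases but stays at most $\arctan(\beta/\alpha)$.

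Suppose we stop at $a=\sin t_0$ with $k>0$, which is possible only in type L. The deformed quartic has $\xi=s$, so Proposition 1(b) gives $\Xi\ge0$ there. Since $\Xi$ decreases with $\varepsilon$, the original $p$ is nonnegative.

Otherwise we reach $k=0$. There $\psi_+=I_1$ is a positive multiple of
$$\int_0^\infty e^{-x\theta}(\kappa_A-\kappa_B)\,d\theta,$$
formed for the deformed quartic. By Lemmas 1(c) and 2(b), the original $R$ is at most the constant $c$ of the deformed quartic. (If $a=\sin t_0$ at the same moment, use continuity.) In types R and H this constant is $\sqrt3$, and the argument applies to every $\alpha>0$.

In type L we must check that $c$ has not increased. Since $k\le\beta\cos t_0$, (6) shows that $r=\sin t_0$ satisfies $\dot r\ge1$. So
$$\frac{\xi+s}\eta=\cot\frac{t_0+\arcsin a}2$$
decreases. The condition $b\ge0$ reads $W:=4a^2+4ar+3r^2\ge3$. When $W=3$ and $r\le a$, we have $7ar\ge3-4a^2$, and hence
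$$a\dot W\ge8a^4+(4a^2+2)ar-4a^2\ge\tfrac17(40a^4-24a^2+6)>0.$$
So $b\ge0$ is preserved. Thus $R\le c$, and (5) shows that $p<0$ implies (11).

**Case 3: $\alpha\ge1$ and $\sin2\pi\alpha\ge0$.** We show that $p\ge0$. Decrease $\varepsilon$ until $t_0=0$, which is possible because $t_0\to-\pi/2$. This does not increase $\Xi$, so we may assume $\Delta=0$. If $a\le1$ or $\beta\le1/4$, Lemma 3 and (5) give $\Xi\ge0$.

Let $a>1$, and put $\beta_0=(\log2)/(2\pi)<1/9$. Since $\Delta=0$, we have $\beta=\lambda/(4\xi\eta)$ for all $x$. For $\lambda\in[\lambda_0,2\lambda_0]$ this gives $\beta_0\le\beta<1/4$. What has been proved so far then yields $p\ge0$ for every $x$. So $[\lambda_0,2\lambda_0]\subset\Lambda$, and additivity gives $[\lambda_0,\infty)\subset\Lambda$. By (2), $p\ge0$ for $\beta>1/4$ as well. ∎

When $c=\sqrt3$, the last inequality in (11) reads $e^{2\pi\beta}<2\cos(2\pi\alpha+\pi/3)$. Write $\{\alpha\}$ for the fractional part of $\alpha$. By (3), $p<0$ then implies
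$$\{\alpha\}>\tfrac23,\qquad\beta<\beta_0,\qquad\lambda<\lambda_0-\tfrac43\Delta.\tag{12}$$

## 7 Determination of the Jørgensen set

**Lemma 4.** *Let $V$ have type R or H. Fix $V$ and $\alpha>0$ with $\{\alpha\}>2/3$, and let $\lambda$ vary, with $x$ determined by (3). Then $d\Xi/d\lambda>0$ at every zero of $\Xi$.*

*Proof.* Primes now denote derivatives in $k=\lambda/(2L)$. At a zero of $\Xi$ we have $0<R\le\sqrt3$ and $\beta\le\beta_0$, by (4), (5) and Proposition 3. Since $\beta=k/\cos t_0+\alpha\tan t_0$, it follows that $k<1/9$ and $\tan t_0<1/6$. Thus $\Delta<\xi\eta/3$. Together with $\xi^2\le\eta^2-\Delta$, this gives
$$Y_0:=\sqrt{\eta^2-\Delta}\ge0.847\eta.$$

*Location of $A$.* While $X\ge\xi$, Lemma 1(b) gives $Y>Y_0$. On the line $X=\xi$ we have $dX/d\theta=(\eta^2-Y^2)(Y_0^2-Y^2)$. A first contact with this line therefore has $Y_0<Y\le\eta$, and it lies in the disc
$$\Big|\frac{z-u}{z-\bar u}\Big|\le\frac{\eta-Y_0}{\eta+Y_0}.$$
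This disc has lowest point $\xi+iY_0$ and radius $\Delta/(2Y_0)<\xi/5$. It is forward invariant, because the logarithm of the left side has derivative $-4\eta XY$. So $X\ge0.8\xi$ and $Y\ge Y_0$ on all of $A$.

We have $\gamma_A=i\vartheta+g(z_A)$, where
$$g(z)=2L\int_\infty^z\frac{d\zeta}{(\zeta-\bar u)(\zeta^2+\delta)}.$$
Integrating vertically gives $|g|\le L(X\eta)^{-1}\log(1+\eta/Y)\le2$ on $A$.

Next, $\Re\gamma_A$ decreases only while $X<\xi$. Each such excursion ends on the ray $X=\xi$, $Y\ge\eta$, possibly at the limit point $u$. On that ray $\Re(z^2+\delta)\le0$, and hence $\Re g>0$. So $\Re\gamma_A\ge0$. Also $\Re\gamma_A\le\Im\gamma_A$, by Lemma 1(b).

Put $w=\gamma_A-\vartheta\tan t_0$, $w_B=\gamma_B-\vartheta\tan t_0\le0$ and $\tau=\vartheta/\cos t_0$. The preceding bounds give
$$\Im w\ge0.835\tau,\qquad-\tfrac15\Im w\le\Re w\le\min\{\Im w,2\},\qquad|w|\le2+\tau .$$

*A bound for $R'$.* Let $\mathbb E$ denote expectation when $\tau$ is exponential with rate $\alpha>2/3$. Since $H=\alpha/\cos t_0+k\tan t_0$, $Z$ is a positive multiple of
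$$\tilde Z=\mathbb E\int_{w_B}^we^{k\zeta}\,d\zeta .$$
We have $\mathbb E\tau^2\le3\,\mathbb E\tau$, $\mathbb E\tau^3\le13.5\,\mathbb E\tau$ and $|w|\le\sqrt2\,\Im w$. Moreover,
$$|w|^2\le2|w|+2\tau+\tau^2,\qquad|w|^3\le4|w|+8\tau+6\tau^2+\tau^3.$$
Hence $\mathbb E|w|^2\le8.9\,\mathbb E\Im w$ and $\mathbb E|w|^3\le53\,\mathbb E\Im w$. Since $e^{2k}<1.25$, Taylor's formula gives
$$\Im\tilde Z\ge\mathbb E\Big[\Im w-\frac k5|w|^2-\frac{1.25k^2}6|w|^3\Big]\ge0.665\,\mathbb E\Im w .$$

Now $R'\,\Im\tilde Z=\Re[(1+iR)\tilde Z']$. The segment $[w_B,0]$ contributes a nonpositive amount. The integral $\int_0^w\zeta e^{k\zeta}d\zeta$ differs from $w^2/2$ by at most $1.25k|w|^3/3$. The argument of $(1+iR)w^2$ lies between $\pi/2$ and $4\pi/3+2\arctan\frac15<3\pi/2$, so its real part is nonpositive. As $|1+iR|\le2$,
$$R'\le\frac{2\cdot1.25\cdot53}{3\cdot0.665}\,k<67k .$$

*The remaining terms.* Put $G=\Xi-R\sin2\pi\alpha$, so that $G\le\sqrt3$ at the zero. In type R, $(1+\mu)/(1-\mu)=\coth\chi$ with $2\chi=xT-\lambda K$. By (3), $\xi x=\alpha L^2+kL(2\xi^2+\Delta)$. Using $0\le K\le\xi T$ and $\xi\le\eta$, we get
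$$0\le-(\log\coth\chi)'\le\frac{\chi'}\chi\le\frac{2\xi^2+\Delta}{\alpha L}\le\frac74.$$
Since $\beta\ge k$ and $\beta'\ge1$, in both types
$$G'\ge2\pi e^{2\pi k}-\tfrac74\sqrt3\ge3.24+39.4k>68k.$$
Therefore $\Xi'>0$. ∎

*Proof of Theorem 1(ii)–(iv).* (ii) By (2), (12) and Lemma 4, if $\lambda\notin\Lambda$ then no smaller number belongs to $\Lambda$. For each $\alpha>0$ with $\{\alpha\}>2/3$, the equation $\Xi=0$ has at most one positive root $\lambda(\alpha)$. Set $\lambda(\alpha)=0$ if there is none. Then $\Lambda=\{\lambda>0:\lambda\ge\lambda_*\}$ with
$$\lambda_*=\sup\{\lambda(\alpha):\alpha>0,\ \{\alpha\}>\tfrac23\}.\tag{13}$$
By (3), only those $\alpha$ with $2\Delta\alpha<\lambda_0$ contribute. The upper bound for $\lambda_*$ follows from (12).

A quartic of type R with $\xi=0$ is a limit of quartics with $\xi>0$ and $4\Delta/3\ge\lambda_0$. So it has $\Lambda=(0,\infty)$, as asserted.

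Now let $\Delta=0$ and $\xi>0$, in any type. Fix $\lambda$ and let $x\to\infty$. Then $\beta$ is constant, $\alpha\to\infty$ and $\mu\to0$. As $\theta\downarrow0$, $\kappa_A-\kappa_B$ is asymptotic to a positive multiple of $(1+e^{i\pi/3})\theta^{2/3}$. Watson's lemma gives $\arg Z\to\pi/6$, so
$$\Xi=e^{2\pi\beta}-2\cos(2\pi\alpha+\pi/3)+o(1).\tag{14}$$
If $\lambda<\lambda_0$, then $e^{2\pi\beta}<2$, and (14) is negative for large $\alpha$ with $\{\alpha\}$ near $5/6$. Hence $\lambda_*=\lambda_0$ in types R and H.

(iii) If $p_n(\lambda)<0$, then (11) gives $\alpha>1/2$ and $4\pi\beta<\log(1+c^2)$. The first assertion follows from the last identity in (3). For $x=\lambda s+nh$, (3) and $\Delta<\eta^2$ give $\beta>nh\Delta/(2\eta L^2)$. This proves the second assertion.

(iv) Here $b=\xi^2/2-2s^2\ge0$, so $c=\sqrt3$ and $[\lambda_0,\infty)\subset\Lambda$. At $x=\lambda s+nh$,
$$\alpha=\frac{ns}{\xi+s}-\beta\sqrt{\frac{\xi-s}{\xi+s}}.$$
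If $\xi/s$ is irrational, these numbers are dense modulo $1$. Then (14) excludes every $\lambda<\lambda_0$.

If $\xi/s$ is rational, they take finitely many values modulo $1$. By the Gelfond–Schneider theorem, $\log2/\log(-1)$ is transcendental, and hence so is $\beta_0$. At $\lambda=\lambda_0$, therefore, none of these values equals $5/6$. So the finitely many inequalities $e^{2\pi\beta}>2\cos(2\pi\alpha+\pi/3)$ hold at $\lambda_0$, and they persist for nearby $\lambda$. By Proposition 3, those $\lambda$ belong to $\Lambda$. ∎

**Example 1.** The quartic $m^2(m^2-2m+2)$ has type H with $\xi=\eta=1$ and $\Delta=0$. This gives the threshold stated in the introduction. Likewise, $(m^2+1)(m^2-2m+3)/\lambda$ is a VF on $\mathbb R$ if and only if $\lambda\ge2\sqrt2\,(\log2)/\pi$. These families are not infinitely divisible.

**Example 2.** On $(1,\infty)$ let
$$V_\xi(m)=(m^2-1)(m^2-2\xi m+2\xi^2-1),\qquad\xi\ge2.$$
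Since $V_2(1+m)=m^4+8m$, we have $\Lambda=(0,\infty)$ for $\xi=2$. For every irrational $\xi>2$, however, $\Lambda=[\lambda_0,\infty)$ with $\lambda_0>1.5$.

## 8 An application to the classification problem

A cubic is a VF on $(0,\infty)$ exactly when it vanishes at $0$ and has nonnegative coefficients (Letac and Mora, 1990). No criterion of this kind exists in degree four.

**Corollary 1.** *The set $\mathcal V\subset\mathbb R^5$ of coefficient vectors of quartic VFs on $(0,\infty)$ is not semialgebraic. More generally, it is not definable in any o-minimal expansion of the real field.*

*Proof.* By Theorem 1(iv),
$$\Big\{\xi\ge2:\ V_\xi(1+\cdot)/\lambda\in\mathcal V\ \text{ for some }\ 0<\lambda<\tfrac{2\log2}\pi\,\xi\sqrt{\xi^2-1}\Big\}=\mathbb Q\cap[2,\infty).$$
If $\mathcal V$ were definable in an o-minimal structure, the left side would be a finite union of points and intervals. The right side is not. ∎
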